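\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Input-to-State Stability Forces Finite Memory in Fixed-time Stable Discrete-time Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a perturbed fixed-time stable discrete-time (DT) system can lose its fixed settling time and still be input-to-state stable. For systems that are polynomial in the state and the perturbation, it cannot. If the nominal system is fixed-time stable and has $n$ states, then either the state after $n$ steps does not depend on the initial state, or bounded perturbations of large enough amplitude produce exponentially growing solutions. Hence, for these systems, input-to-state stability, fixed-time input-to-state stability and global fixed-time attractiveness are all equivalent to one polynomial identity. The degree, the real coefficients and the perturbation channel are arbitrary. Under Gaussian noise of any fixed positive intensity, the same identity holds exactly when all moments of all solutions stay bounded. If the response from the origin has infinite memory, every stationary law has at least a power-law tail, and none exists for strong noise. Examples show that the growth exponent is sharp and that the hypotheses are needed.
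\end{abstract}

\section{Introduction}

Stability notions differ in what they promise about the time of convergence. Finite-time stability \cite{bhat} requires each solution to reach the equilibrium, and fixed-time stability \cite{polyakov} requires one deadline for all initial states. Such a deadline is useful only if something of it survives when the model is perturbed.

For discrete-time (DT) systems, Tatari and Modares \cite{tatari} gave a Lyapunov condition for fixed-time stability and examined two kinds of uncertainty. For bounded perturbations, they derived fixed-time attractiveness of a bounded set from a Lipschitz Lyapunov function. For noise, they gave an example in which their Lyapunov function certifies exponential stability in probability but no deadline. This suggests three possible outcomes for a perturbed fixed-time stable system: it keeps a deadline, it keeps only an asymptotic form of stability, or it becomes unstable. We ask when the middle outcome can occur.

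Rubaiyat and Poveda \cite{rp1,rp2} recently gave sufficient Lyapunov and small-gain conditions for a fixed-time version of input-to-state stability (ISS) \cite{jiang}; see also \cite{zhang} for delay systems. These results do not answer the question for polynomial systems. With a continuous Lyapunov function, the one-step conditions of \cite{tatari,rp1} force the nominal map to vanish near the origin, so a polynomial map satisfying them is zero. The finite-horizon condition of \cite{rp2} admits polynomial maps, but a bound independent of the initial state is one of its hypotheses.

Algebraic methods for polynomial DT systems and their dead-beat behavior are developed in \cite{sontag,nesic}. For systems linear in the state, the question can be settled by taking traces of matrix products and applying Levitzki's theorem \cite{radjavi}. The maps whose compositions with translations become constant are classified in \cite{essen,campbell}. Power-law tails are known for affine random recursions \cite{kesten} and for models with random damping \cite{majda}. We know of no earlier result that derives finite memory from boundedness of solutions when the dynamics is nonlinear in the state.

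In this paper, we show that the middle outcome is impossible for polynomial systems if stability is required for all perturbation amplitudes, or for all moments under Gaussian noise. The main difficulty is that the leading terms of a composition of polynomial maps can cancel, and the terms that survive can be extremely small. We work backward in time and keep one large coefficient at each step. Each step costs a factor exponential in the degree of the retained polynomial. Fixed-time stability bounds this degree by a multiple of the power of the amplitude gained at the preceding step, so a large amplitude covers all the costs.

Section II defines finite memory and proves the growth estimate. Section III applies it to deterministic perturbations, and Section IV to noise. Section V gives examples.

\vspace{6pt}
\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\|d\|_\infty=\sup_k\|d(k)\|$, and $\log^+t=\max\{\log t,0\}$. The sum of the entries of a multi-index $\alpha$ is $|\alpha|$, and $\deg$ is the total degree. For a polynomial $P$ in $\ell$ variables,
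\[
M(P)=\max\{|P(z)|: z\in\C^\ell,\ |z_1|,\dots,|z_\ell|\le 1\}.
\]
By Cauchy's inequality, every coefficient of $P$ has modulus at most $M(P)$. Closures are Zariski closures over $\C$. The closure of the image of a polynomial map is irreducible, and it is the same for real and for complex arguments. ``Generic'' means in a nonempty Zariski open set. $\Pb$ and $\E$ denote probability and expectation.

\section{Memory and Growth for Fixed-time Stable Discrete-time Polynomial Systems}

This section shows that a fixed-time stable polynomial system either forgets its initial state in $n$ steps or grows under large random perturbations.

Consider the DT system
\begin{align}
y(k+1)=F(y(k),d(k)), \label{sys}
\end{align}
with state $y(k)\in\R^n$ and perturbation $d(k)\in\R^m$. Let $\Phi_k(y;v)$ be the state reached from $y$ under the string $v=(d(0),\dots,d(k-1))$. Let $\mathcal R$ be the set of all states reachable from the origin.

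\begin{assumption}\label{as}
$F$ is a real polynomial map with $F(0,0)=0$, and the nominal system $y(k+1)=F(y(k),0)$ is fixed-time stable. That is, for some $K\ge1$,
\begin{align}
\Phi_K(y;0)=0 \label{reset}
\end{align}
for all $y$ near the origin, and therefore for all $y$.
\end{assumption}

\begin{definition}\textit{(Finite memory)}
Let $X=\R^n$ or $X=\mathcal R$. System \eqref{sys} has finite memory on $X$ if, for some $k$,
\begin{align}
\Phi_k(y;v)=\Phi_k(0;v),\qquad y\in X,\ v\in\R^{mk}. \label{mem}
\end{align}
When no set is named, $X=\R^n$ is meant.
\end{definition}

\begin{remark}
The two notions coincide if $\mathcal R$ has an interior point, as it does for additive perturbations. If $F(0,d)\equiv0$, then $\mathcal R=\{0\}$ and finite memory on $\mathcal R$ is automatic.
\end{remark}

To treat both cases together, put $\theta(w)=w$ if $X=\R^n$, and $\theta(w)=\Phi_n(0;w)$ if $X=\mathcal R$. Pairs of solutions driven by the same perturbation are described by
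\begin{align}
A_k(w,w',v)=\big(\Phi_k(\theta(w);v),\,\Phi_k(\theta(w');v)\big). \label{pair}
\end{align}
Let $Y_k\subseteq\C^{2n}$ be the closure of the image of $A_k$.

Three lemmas are needed. The first uses dimension arguments that are standard in polynomial realization theory \cite{sontag}.

\begin{lemma}\label{chain}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item $X$ and the image of $\theta$ have the same closure $\bar X$.
\item If \eqref{mem} holds for some $k$, it holds for $k=n$.
\item There is $N$ such that $Y_k=Y_N$ for all $k\ge N$.
\end{enumerate}
\end{lemma}

\textbf{Proof}
For 1), only $X=\mathcal R$ needs an argument. Let $R_k$ be the closure of the image of $\Phi_k(0;\cdot)$. Then $R_{k+1}$ is the closure of $F(R_k\times\C^m)$, and $R_0=\{0\}\subseteq R_1$. These irreducible sets therefore increase. A strict inclusion raises the dimension, and an equality persists at all later steps. Hence $R_k=R_n$ for $k\ge n$.

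Since $X$ is forward invariant, $F(\bar X\times\C^m)\subseteq\bar X$. For 2), let $\rho_k$ be the maximal rank of $\partial_w\Phi_k(\theta(w);v)$. By 1), identity \eqref{mem} says that $\rho_k=0$. The closure $V(v)$ of $\Phi_k(\bar X;v)$ is irreducible and has dimension $\rho_k$ for generic $v$. Prefixing an input $d_0$ gives $V(d_0,v)\subseteq V(v)$, so $\rho_{k+1}\le\rho_k$. If $\rho_{k+1}=\rho_k$, these two sets are generically equal. Applying $F(\cdot,d')$ then gives $V(d_0,v,d')=V(v,d')$, so $\rho_{k+2}=\rho_{k+1}$. Since $\rho_0\le n$, the sequence attains its minimum by $k=n$.

For 3), $Y_{k+1}$ is the closure of the image of $Y_k\times\C^m$ under $(y,y',d)\mapsto(F(y,d),F(y',d))$. Also $Y_1\subseteq Y_0=\bar X\times\bar X$. Thus the $Y_k$ form a decreasing chain of algebraic sets, which is eventually constant. \hfill$\square$

\vspace{6pt}
The second lemma is a special case of Sadullaev's estimate for polynomials on algebraic sets \cite{sadullaev}, and we include a direct proof. Control of pullbacks by dominant maps plays a similar role in the construction of Green functions in complex dynamics \cite{sibony}.

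\begin{lemma}\label{comp}
Let $A$ and $B$ be polynomial maps into $\C^s$ whose images have the same closure $Y$. There is $C_0\ge1$ such that, for every polynomial $R$ on $\C^s$,
\[
M(R\circ A)\le C_0^{\deg R}\,M(R\circ B).
\]
\end{lemma}

\textbf{Proof}
For any two closed polydiscs $T,T'$ of positive radii in the same space, there is $\lambda\ge1$ such that
\begin{align}
\max_T|P|\le\lambda^{\deg P}\max_{T'}|P| \label{bern}
\end{align}
for all polynomials $P$. Indeed, choose $\lambda$ so that the dilate of $T'$ by $\lambda$ about its center contains $T$. On each complex line through that center, use the one-variable inequality $\max_{|t|\le\lambda}|p|\le\lambda^{\deg p}\max_{|t|\le1}|p|$.

Let $U$ be the set of points $b$ such that $B(b)$ is a smooth point of $Y$ and $B'(b)$ has rank $\dim Y$. This is a nonempty Zariski open set. By Chevalley's theorem, $B(U)$ and the complex image of $A$ each contain a nonempty Zariski open subset of $Y$. As $Y$ is irreducible, $A(a)=B(b)$ for some $a$ and some $b\in U$.

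Fix a polydisc $T'$ centered at $b$. By the implicit function theorem, $B(T')$ contains a Euclidean neighborhood of $B(b)$ in $Y$. So $A(T)\subseteq B(T')$ for a small polydisc $T$ centered at $a$, and $\max_T|R\circ A|\le\max_{T'}|R\circ B|$. Now use \eqref{bern} to compare each side with the maximum on the unit polydisc. \hfill$\square$

\vspace{6pt}
Call a law $\mu$ on $\R$ \emph{admissible} if it has a bounded density and $\int\log(1+|t|)\,\mu(dt)<\infty$. The uniform law on $[-1,1]$ and the standard Gaussian law are admissible. The third lemma is a real analogue of Mahler's inequalities \cite{mahler}.

\begin{lemma}\label{small}
For every admissible $\mu$ there is a constant $c_\mu$ with the following property. If $\xi_1,\dots,\xi_\ell$ are independent with law $\mu$, and $P$ is a polynomial of degree at most $L$, then almost surely
\[
|P(\xi)|\ge M(P)e^{-Z},\quad\text{where } Z\ge0,\ \ \E[Z]\le c_\mu\ell L .
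\]
\end{lemma}

\textbf{Proof}
Take $Z=0$ if $P=0$, and $Z=\log^+(M(P)/|P(\xi)|)$ otherwise. For $a\in\C$,
\[
\log^+\frac{1+|a|}{|\xi_1-a|}\le\log2+\log(1+|\xi_1|)+\log^+\frac1{|\xi_1-a|}.
\]
The last term has expectation at most twice the supremum of the density. So the left side has expectation at most a constant $c_\mu$ independent of $a$. Factoring a nonzero one-variable polynomial $p$ of degree at most $L$ into linear factors gives
\begin{align}
\E\big[\log^+(|p(z)|/|p(\xi_1)|)\big]\le c_\mu L,\qquad |z|\le1. \label{one}
\end{align}
Choose $z$ in the unit polydisc with $|P(z)|=M(P)$. Replace $z_1,\dots,z_\ell$ by $\xi_1,\dots,\xi_\ell$ one at a time. By induction, all intermediate values of $P$ are almost surely nonzero. Apply \eqref{one} to each replacement, conditionally on the earlier ones, and add. \hfill$\square$

\vspace{6pt}
The following theorem is the source of all the instability statements in this paper.

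\begin{theorem}\label{growth}
Let Assumption \ref{as} hold and let $\mu$ be admissible. Let $d(k)=r\xi(k)$, where all entries of all the $\xi(k)$ are independent with law $\mu$. Suppose that either
\begin{enumerate}
\item[a)] system \eqref{sys} does not have finite memory, and the entries of $y(0)$ are further independent variables with law $\mu$; or
\item[b)] system \eqref{sys} does not have finite memory on $\mathcal R$, and $y(0)$ is any point of $\R^n$.
\end{enumerate}
Then there is an integer $k_0$ and, for each $\varepsilon\in(0,1)$, a constant $C\ge1$ such that
\begin{align}
\Pb\big(\|y(k_0+jK)\|\ge(r/C)^j\big)\ge1-\varepsilon \label{main}
\end{align}
for all $r\ge C$ and $j\ge1$. In case b), $k_0$ and $C$ do not depend on $y(0)$.
\end{theorem}

\textbf{Proof}
The proof has three parts. The first selects a coefficient over one block of $K$ steps, the second repeats the selection, and the third evaluates the selected polynomials along a solution.

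Take $X=\R^n$ in case a) and $X=\mathcal R$ in case b). Let $N$ be as in Lemma \ref{chain} and put $\Psi(w,v)=\Phi_N(\theta(w);v)$. For a polynomial $Q$ on the state space, define
\[
W(Q)=M\big(Q(\Psi(w,v))-Q(\Psi(w',v))\big),
\]
where the variables are $w,w',v$. This seminorm vanishes on constants, and
\begin{align}
W(Q)\le2M(Q\circ\Psi). \label{WM}
\end{align}
Some coordinate function $Q^{(0)}$ has $W(Q^{(0)})>0$. Otherwise Lemma \ref{chain}, part 1), would give \eqref{mem} with $k=N$.

\emph{Part 1.} Write $H(y,u)=\Phi_K(y;u)$, where $u\in\R^\ell$ and $\ell=mK$. Let $D\ge1$ bound the degree of $H$. For a real polynomial $Q$ with $W(Q)>0$, expand
\[
Q(H(y,u))=\sum_\alpha u^\alpha Q_\alpha(y).
\]
We claim that some $\alpha$ satisfies
\begin{align}
&|\alpha|\ge1,\qquad \deg Q_\alpha\le D|\alpha|, \label{sel1}\\
&W(Q_\alpha)\ge C_1^{-\deg Q}\,W(Q), \label{sel2}
\end{align}
where $C_1\ge1$ does not depend on $Q$.

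Since $Y_{N+K}=Y_N$, Lemma \ref{comp} applies to $A=A_N$ and $B=A_{N+K}$. Take $R(y,y')=Q(y)-Q(y')$. Then $M(R\circ A)=W(Q)$ and
\[
R\circ B=\sum_\alpha u^\alpha\big(Q_\alpha(\Psi(w,v))-Q_\alpha(\Psi(w',v))\big).
\]
Consequently,
\[
W(Q)\le C_0^{\deg Q}\sum_\alpha W(Q_\alpha).
\]
The sum has at most $(\ell+1)^{D\deg Q}$ terms. Its largest term satisfies \eqref{sel2} with $C_1=C_0(\ell+1)^D$.

By \eqref{reset}, $H(y,0)=0$. The coefficient with $\alpha=0$ is therefore the constant $Q(0)$, on which $W$ vanishes. So the selected $\alpha$ is nonzero. For the same reason, every monomial of $H$ contains an entry of $u$, so its degree in $y$ is at most $D$ times its degree in $u$. This property is preserved by products. It thus holds for every monomial of $Q\circ H$, which proves \eqref{sel1}.

\emph{Part 2.} Starting from $Q^{(0)}$, let $Q^{(i)}$ be the coefficient selected for $Q^{(i-1)}$, with multi-index $\alpha_i$. By \eqref{sel2}, $W(Q^{(i)})>0$, so the selection never stops. Fix $j\ge1$ and put $S=|\alpha_1|+\dots+|\alpha_j|$. By \eqref{sel1},
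\begin{align}
S\ge j,\qquad\sum_{i=0}^j\deg Q^{(i)}\le1+DS\le2DS. \label{budget}
\end{align}
Multiplying the inequalities \eqref{sel2} gives
\begin{align}
W(Q^{(j)})\ge C_1^{-2DS}\,W(Q^{(0)}). \label{Wj}
\end{align}

\emph{Part 3.} Let $r\ge1$. Put $k_0=N$ in case a) and $k_0=K+n+N$ in case b). Number the sampled states backward in time:
\[
x_i=y(k_0+(j-i)K),\qquad i=0,\dots,j.
\]
Then $x_{i-1}=H(x_i,r\eta_i)$, where $\eta_i$ has $\ell$ independent entries of law $\mu$ and is independent of $x_i$.

Given $x_i$, the polynomial $\eta\mapsto Q^{(i-1)}(H(x_i,r\eta))$ has degree at most $D\deg Q^{(i-1)}$. One of its coefficients is $r^{|\alpha_i|}Q^{(i)}(x_i)$. Cauchy's inequality and Lemma \ref{small}, applied conditionally on $x_i$, give
\begin{align}
|Q^{(i-1)}(x_{i-1})|\ge r^{|\alpha_i|}\,|Q^{(i)}(x_i)|\,e^{-Z_i} \label{step}
\end{align}
for $i=1,\dots,j$, with $Z_i\ge0$ and $\E[Z_i]\le c_\mu\ell D\deg Q^{(i-1)}$.

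It remains to bound $Q^{(j)}(x_j)=Q^{(j)}(y(k_0))$. This is a polynomial $P$ in at most $n+mk_0$ independent variables of law $\mu$, of degree at most $\deg\Phi_{k_0}\cdot\deg Q^{(j)}$. In case a), $P=Q^{(j)}(\Psi(w,rv))$. In case b), setting the first $K$ inputs to zero turns $P$ into $Q^{(j)}(\Psi(rw,rv))$, whatever $y(0)$ is. As $r\ge1$, in both cases $M(P)\ge M(Q^{(j)}\circ\Psi)$. By \eqref{WM} and Lemma \ref{small},
\begin{align}
|Q^{(j)}(x_j)|\ge\tfrac12W(Q^{(j)})\,e^{-Z_0}, \label{last}
\end{align}
where $Z_0\ge0$ and $\E[Z_0]$ is at most a constant times $\deg Q^{(j)}$.

Put $Z=Z_0+\dots+Z_j$. By \eqref{budget}, $\E[Z]\le C_2S$, with $C_2>0$ independent of $j$, $r$ and $y(0)$. Combining \eqref{Wj}--\eqref{last} gives
\[
\|x_0\|\ge|Q^{(0)}(x_0)|\ge\tfrac12W(Q^{(0)})\,(rC_1^{-2D})^S\,e^{-Z}.
\]
By Markov's inequality, $Z\le C_2S/\varepsilon$ with probability at least $1-\varepsilon$. On that event $\|x_0\|\ge(r/C)^S$, where
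\[
C=C_1^{2D}e^{C_2/\varepsilon}\max\{1,\,2/W(Q^{(0)})\}.
\]
Since $S\ge j$, this proves \eqref{main} for $r\ge C$. \hfill$\square$

\section{Sensitivity to Deterministic Perturbations for Fixed-time Stable Polynomial Systems}

This section determines which systems satisfying Assumption \ref{as} tolerate all bounded perturbations. The additive model of \cite{tatari} is the case $F(y,d)=f(y)+d$. A bounded perturbation that depends on the state is a bounded sequence along each solution, so the upper bounds below cover it as well.

\begin{definition}\textit{(ISS \cite{jiang} and fixed-time ISS \cite{rp1})}
System \eqref{sys} is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
\[
\|y(k)\|\le\beta(\|y(0)\|,k)+\gamma(\|d\|_\infty)
\]
for all $k$, all $y(0)$ and all bounded $d$. It is fixed-time ISS with settling time at most $K_{max}$ if, in addition, the term $\beta$ can be omitted for $k\ge K_{max}$.
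\end{definition}

The next definition is a global form of the one in \cite{tatari}.

\begin{definition}\textit{(Global fixed-time attractiveness)}
System \eqref{sys} is globally fixed-time attractive at level $\delta_0>0$ if, for each $d$ with $\|d\|_\infty<\delta_0$, there are a bounded set $\mathcal Y$ and a time $K_{max}$ such that $y(k)\in\mathcal Y$ for all $k\ge K_{max}$ and all $y(0)\in\R^n$.
\end{definition}

\begin{theorem}\label{det}
Under Assumption \ref{as}, the following are equivalent.
\begin{enumerate}
\item System \eqref{sys} has finite memory, that is, $\Phi_n(y;v)$ does not depend on $y$.
\item It is fixed-time ISS with settling time at most $n$.
\item It is globally fixed-time attractive at some level $\delta_0>0$.
\item It is ISS.
\item Every solution under every bounded perturbation is bounded.
\end{enumerate}
If these conditions fail, there is $C$ such that, for every $r\ge C$, some $y(0)\in[-1,1]^n$ and some $d$ with values in $[-r,r]^m$ give
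\begin{align}
\limsup_{k\to\infty}\|y(k)\|^{1/k}\ge(r/C)^{1/K}. \label{rate}
\end{align}
\end{theorem}

\textbf{Proof}
The two forms of 1) agree by Lemma \ref{chain}. If 1) holds, then
\begin{align}
y(k)=\Phi_n(0;d(k-n),\dots,d(k-1)),\qquad k\ge n. \label{fir}
\end{align}
The polynomial maps $\Phi_0,\dots,\Phi_n$ vanish at the origin. Hence, with $\phi(s)=c(s+s^L)$ for suitable $c$ and $L$, we have $\|y(k)\|\le\phi(\|y(0)\|)+\phi(\|d\|_\infty)$ for $k<n$, and $\|y(k)\|\le\phi(\|d\|_\infty)$ for $k\ge n$. This is 2), with $\beta(s,k)=2^{n-k}\phi(s)$ and $\gamma=\phi$. By definition, 2) implies 3) and 4), and 4) implies 5).

Now suppose that 1) fails. For each $k$, the strings $v$ for which $\Phi_k(\cdot;v)$ is constant form a proper algebraic set, which has measure zero. Choose the $d(k)$ independently and uniformly in the ball of radius $\delta_0/2$. Almost surely, every map $y(0)\mapsto y(k)$ is then a nonconstant polynomial map, and so is unbounded. Thus 3) fails at every level.

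Finally, apply Theorem \ref{growth}, case a), with $\mu$ uniform on $[-1,1]$ and $\varepsilon=1/2$. Each event in \eqref{main} has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1/2$. Any such realization satisfies \eqref{rate}. Taking $r>C$ shows that 5) fails. \hfill$\square$

\begin{remark}
Condition 3) concerns arbitrarily small perturbations, whereas condition 5) involves no settling time and no uniformity. Their equivalence means that any loss of the deadline under small perturbations is accompanied by divergence under large ones.
\end{remark}

The next theorem concerns the system started at rest.

\begin{theorem}\label{zero}
Let Assumption \ref{as} hold. The solution from $y(0)=0$ is bounded for every bounded $d$ if and only if \eqref{sys} has finite memory on $\mathcal R$. In that case it is given by \eqref{fir}. Otherwise there is $C$ such that, for every $r\ge C$ and every $y(0)\in\R^n$, some $d$ with values in $[-r,r]^m$ gives \eqref{rate}.
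\end{theorem}

\textbf{Proof}
Solutions from the origin stay in $\mathcal R$. Under finite memory on $\mathcal R$, Lemma \ref{chain} therefore gives \eqref{fir}, and boundedness follows. Otherwise, repeat the last paragraph of the preceding proof with case b) of Theorem \ref{growth}. \hfill$\square$

\vspace{6pt}
For additive perturbations, the robust systems have a normal form.

\begin{corollary}\label{tri}
Let $F(y,d)=f(y)+d$ satisfy Assumption \ref{as}. The conditions of Theorem \ref{det} hold if and only if, after a linear change of coordinates, each component $f_i$ depends only on $y_1,\dots,y_{i-1}$.
\end{corollary}

\textbf{Proof}
Here $\partial_y\Phi_n=f'(y(n-1))\cdots f'(y(0))$, and the points $y(0),\dots,y(n-1)$ can be prescribed freely. So finite memory means that every product of $n$ Jacobian matrices of $f$, taken at arbitrary points, is zero. By the theorem of van den Essen and Hubbers \cite{essen} (see also \cite[Theorem 8.1]{campbell}), this holds exactly when $f$ is linearly conjugate to a strictly triangular map. \hfill$\square$

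\section{Sensitivity to Noise for Fixed-time Stable Polynomial Systems}

Consider the stochastic DT system
\begin{align}
y(k+1)=f(y(k))+g(y(k))\nu(k), \label{sto}
\end{align}
where $f$ and the $n\times m$ matrix $g$ are polynomial. The $\nu(k)$ are independent Gaussian vectors with mean zero and covariance $\sigma^2I$, where $\sigma>0$. Other covariances can be absorbed into $g$. Assumption \ref{as} and finite memory refer to $F(y,d)=f(y)+g(y)d$, and so do not depend on $\sigma$.

\begin{definition}\textit{(Fixed-time stability in probability \cite{tatari})}
Let $f(0)=0$ and $g(0)=0$. System \eqref{sto} is globally fixed-time stable in probability if $\sup_k\|y(k)\|\to0$ in probability as $y(0)\to0$, and the expected time to reach the origin is bounded over all $y(0)\in\R^n$.
\end{definition}

The following comparison transfers Theorem \ref{growth} to weak noise. Let $\Pb_r$ denote probability when the inputs are independent and uniform on $[-r,r]^m$. The Gaussian density has a positive lower bound on this cube. Hence there is $b=b(r,\sigma)\in(0,1)$ such that
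\begin{align}
\Pb(\mathcal E)\ge b^k\,\Pb_r(\mathcal E) \label{change}
\end{align}
for every event $\mathcal E$ determined by the first $k$ inputs.

\begin{theorem}\label{mom}
Let Assumption \ref{as} hold and fix $\sigma>0$. The following are equivalent.
\begin{enumerate}
\item System \eqref{sto} has finite memory.
\item $\sup_k\E[\|y(k)\|^q]<\infty$ for all $q\ge1$ and all $y(0)\in\R^n$.
\end{enumerate}
If $g(0)=0$, they are also equivalent to global fixed-time stability in probability, and they imply $y(n)=0$.

If they fail, there is $q$ such that
\begin{align}
\limsup_{k\to\infty}\big(\E[\|y(k)\|^q]\big)^{1/k}>1 \label{mg}
\end{align}
for a set of initial states of positive Lebesgue measure. In that case, moreover, the solution from an independent standard Gaussian initial state is unbounded with probability tending to one as $\sigma\to\infty$.
\end{theorem}

\textbf{Proof}
For fixed $y(0)$, each $y(k)$ is a polynomial in Gaussian variables and has all moments. Under 1), its law is the same for all $k\ge n$ by \eqref{fir}. This gives 2).

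Suppose that 1) fails. Apply Theorem \ref{growth}, case a), with $\mu$ uniform on $[-1,1]$, $\varepsilon=1/4$ and $r=2C$. Put $k_j=k_0+jK$ and
\[
p_j(x)=\Pb_r\big(\|y(k_j)\|\ge2^j\mid y(0)=x\big).
\]
The average of $p_j$ over $[-1,1]^n$ is at least $3/4$, so $p_j\ge1/2$ on at least half of this cube. By the reverse Fatou lemma, the points $x$ with $p_j(x)\ge1/2$ for infinitely many $j$ also fill at least half of it. For these $x$ and $j$, \eqref{change} gives
\[
\E[\|y(k_j)\|^q]\ge\tfrac12b^{k_0}(2^qb^K)^j.
\]
Choosing $q\ge1$ with $2^qb^K>1$ proves \eqref{mg}, so 2) fails.

For the last assertion, use case a) with $\mu$ standard Gaussian, any $\varepsilon$, and $r=\sigma\ge2C$. With probability at least $1-\varepsilon$, $\|y(k_j)\|\ge2^j$ for infinitely many $j$.

Finally, let $g(0)=0$. Under 1), $\Phi_n(y;v)=\Phi_n(0;v)=0$. Also, $\max_{k<n}\|y(k)\|\to0$ for each noise realization as $y(0)\to0$. So the system is globally fixed-time stable in probability.

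Conversely, under that property each $x$ has some $k$ with $\Pb(y(k)=0\mid y(0)=x)>0$. A polynomial that vanishes on a set of positive measure is zero, so $\Phi_k(x;\cdot)\equiv0$. The countably many algebraic sets $\{x:\Phi_k(x;\cdot)\equiv0\}$ thus cover $\R^n$. One of them must be all of $\R^n$, which is 1). \hfill$\square$

\vspace{6pt}
When the noise does not vanish at the origin, stationary probability laws take the place of the equilibrium.

\begin{theorem}\label{tail}
Let Assumption \ref{as} hold. If \eqref{sto} has finite memory on $\mathcal R$, then for every $\sigma>0$ it has a stationary law with all moments finite, which is reached from the origin in $n$ steps. Otherwise:
\begin{enumerate}
\item for each $\sigma>0$ there are $c,\kappa>0$ such that every stationary law $\pi$ satisfies
\[
\pi(\|y\|\ge t)\ge c\,t^{-\kappa},\qquad t\ge1;
\]
\item for all sufficiently large $\sigma$, there is no stationary law.
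\end{enumerate}
\end{theorem}

\textbf{Proof}
Under finite memory on $\mathcal R$, the solution from the origin satisfies \eqref{fir}. So $y(n)$ and $y(n+1)$ have the same law, which is stationary and has all moments.

Otherwise, use case b) of Theorem \ref{growth} with $\varepsilon=1/2$. Its estimate is uniform in $y(0)$ and can be integrated against a stationary law $\pi$. With $\mu$ uniform on $[-1,1]$ and $r=2C$, \eqref{change} gives
\[
\pi(\|y\|\ge2^j)\ge\tfrac12b^{k_0+jK},\qquad j\ge1.
\]
Taking $j=\lfloor\log_2t\rfloor+1$ proves 1), with $\kappa=K\log_2(1/b)$. With $\mu$ standard Gaussian and $r=\sigma\ge2C$, we obtain instead $\pi(\|y\|\ge2^j)\ge1/2$ for all $j$. No probability law satisfies this, which proves 2). \hfill$\square$

\section{Example Illustration}

The following examples are computed exactly. The first shows the loss of a deadline, and the others mark the limits of the theorems.

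\vspace{6pt}
\textbf{Example 1.} \emph{(A fixed-time stable system that is not robust)}
Let $s=y_2-y_1^2$ and $f(y)=(s,s^2)$. In the coordinates $(y_1,s)$, this is the linear map $(y_1,s)\mapsto(s,0)$, so $K=2$. For $y(k+1)=f(y(k))+d(k)$,
\[
s(k+1)=-2d_1(k)s(k)+d_2(k)-d_1^2(k).
\]
The system does not have finite memory, so it is not globally fixed-time attractive at any level. All solutions are bounded if $\|d\|_\infty<1/2$, while the constant perturbation $d=(r,0)$ with $r>1/2$ produces unbounded ones. Thus the amplitude in Theorem \ref{det} cannot always be taken small. Also, linear coordinates cannot be replaced by polynomial ones in Corollary \ref{tri}.

Under Gaussian noise, $s$ follows an affine random recursion. It has a stationary law when $\E[\log|2\nu_1|]<0$, that is, for small $\sigma$, and then so does $y$. Since $\mathcal R=\R^2$, the tail bound of Theorem \ref{tail} applies and is not vacuous.

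\vspace{6pt}
\textbf{Example 2.} \emph{(Sharpness and the role of the hypotheses)}
The system
\[
y_1(k+1)=d(k)y_n(k),\quad y_{i+1}(k+1)=y_i(k),\ \ i<n,
\]
has $K=n$. Its largest growth rate under $|d(k)|\le r$ is $r^{1/n}$, so the exponent $1/K$ in \eqref{rate} is sharp. Replacing the first equation by $y_1(k+1)=d(k)$ shows that the settling time $n$ is sharp.

Neither part of Assumption \ref{as} can be dropped. The polynomial system $y(k+1)=y(k)/2+d(k)$ is nominally only exponentially stable. The system $y(k+1)=\frac12y(k)\sin d(k)$ is nominally fixed-time stable and analytic, but not polynomial. Both are ISS, and neither is globally fixed-time attractive at any level.

\vspace{6pt}
\textbf{Example 3.} \emph{(An exceptional initial state)}
Identify $\R^2$ with $\C$, let $\omega=e^{\mathrm i\vartheta}$, and consider
\[
z(k+1)=d(k)\,\omega\,z(k)\operatorname{Im}z(k),\qquad d(k)\in\R,
\]
for which $K=1$. From $z(0)=\omega$, the solution is $z(k)=t_k\omega^{k+1}$, where $t_0=1$ and $t_{k+1}=d(k)\sin((k+1)\vartheta)\,t_k^2$. Hence
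\[
2^{-k}\log|t_k|\le\log^+\|d\|_\infty+\sum_{j=1}^k2^{-j}\log|\sin j\vartheta|.
\]
By Baire's theorem, there is $\vartheta$ with $\vartheta/\pi$ irrational and $|\sin j\vartheta|<\exp(-2^j)$ for infinitely many $j$. For this $\vartheta$, the state $z(k)$ depends on $d(0)$ at every time $k\ge1$, yet it tends to zero under every bounded perturbation.

So the equivalence in Theorem \ref{zero} does not extend from the origin to an arbitrary initial state, and nonzero coefficients alone do not force growth. This is why the proof of Theorem \ref{growth} needs the quantitative bound \eqref{sel2}. By Theorem \ref{det}, other initial states of this system do have unbounded solutions under bounded perturbations.

\section{Conclusion}

For DT polynomial systems whose nominal dynamics is fixed-time stable, boundedness under all bounded perturbations forces the initial state to be forgotten in at most $n$ steps. Boundedness of all moments of all solutions under Gaussian noise has the same effect. A design in this class that is ISS is therefore fixed-time ISS, and this can be checked by expanding one polynomial map. The results do not determine the smallest destabilizing amplitude, and they leave open whether the destabilizing perturbation can always be chosen periodic.

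\end{document}
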